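# Ruler-Synchronous Federated Learning: Near-Optimal Strongly Convex Training over Arbitrary Time-Varying Orthogonal Uplinks

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wireless federated learning (FL) uses asynchronous aggregation, client selection and adaptive synchronous degrees to cope with stragglers. This work bounds what all of these techniques can gain together. We consider equal-sized, arbitrarily heterogeneous local datasets with smooth convex sample losses and a strongly convex average. Clients send full-size updates over a shared orthogonal uplink, the downlink is free, and computation speeds and channel rates follow an arbitrary piecewise-constant trace. We assign a learning capacity to every trace. Up to polylogarithmic factors and terms, it equals the best dimension-free worst-case error exponent of any zero-respecting first-order protocol, even an asynchronous one that knows the whole future. The exponent is attained, in the same sense, by a single synchronous protocol. This protocol samples data uniformly, waits for every invited client, and follows the predetermined degree pattern 1, 4, 1, 16, 1, 4, 1, 64, …. It uses channel information only to order the uploads within a round. A multiscale pattern is also necessary. Among synchronous protocols with uniform invitations and predetermined degrees, every monotone pattern and every pattern with boundedly many values loses a power of the number of clients on an explicit static network.**

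***Index Terms*—Data heterogeneity, federated learning, lower bound, synchronous degree, variance reduction**

## I. Introduction

In federated learning (FL), an edge server trains a model on data that remain at the clients [2]. Over a wireless network, three obstacles interact. 1) *Shared Bandwidth*: Each upload takes spectrum from the others. 2) *Unpredictable Stragglers*: Processor speeds and channels differ across clients and change without notice. 3) *Data Heterogeneity*: A slow client cannot be ignored indefinitely, because nobody else holds its data.

Existing designs respond in three ways. Synchronous schemes select clients by their channels or updates [3], [4]. Asynchronous schemes apply each update on arrival [5]. Semi-asynchronous schemes wait for a given number of updates [6], called the synchronous degree. Chen, Yi, Shin and Nallanathan [1] asked how this degree and the bandwidth should be controlled over time to minimize the loss at a deadline. They calibrate updates with historical gradients, derive a convergence bound that favours ascending degrees, and compare an online controller with its offline counterpart. That comparison concerns a staleness surrogate for one update rule. It leaves open the smallest loss that a network permits, and how much of it requires adaptivity or knowledge of the future.

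Lower bounds come from optimization theory. Tight gradient counts for finite sums are known [7], [8], but they do not model latency. Optimal time complexities are known for fixed worker speeds [9] and for arbitrary speed dynamics [10], without a shared uplink. For heterogeneous data, their deterministic term is set by the slowest worker, because only the smoothness of the average loss enters the bound [11]. The closest conclusion to ours is that of Begunov and Tyurin [12], who show that synchronous stochastic gradient descent with backup workers is often nearly optimal for homogeneous data. They name rapidly changing speeds and heterogeneous data as cases where asynchrony may remain necessary. We treat both cases, together with shared bandwidth, for a different function class: strongly convex finite sums with smooth convex terms. Table I summarizes the comparison.

**TABLE I. Comparison with related works**

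| Works | Heterogeneous data | Shared bandwidth | Time-varying resources | Lower bound | Synchronous method proved near-optimal |
|---|---|---|---|---|---|
| [1] | ✓ | ✓ | ✓ | ✗ | ✗ |
| [9] | ✓ | ✗ | ✗ | ✓ | ✗ |
| [10], [11] | ✓ | ✗ | ✓ | ✓ | ✗ |
| [12] | discussed | ✗ | special cases | ✓ | ✓ |
| This work | ✓ | ✓ | ✓ | ✓ | ✓ |

Under the model of Section II and the assumptions of Section III, our contributions are as follows.

- We define the learning capacity of a trace and prove that it bounds the error exponent of every zero-respecting protocol, up to a logarithmic factor and term. The bound allows asynchrony, local steps, gradient-aware selection and full knowledge of the future (Theorem 2).
- We propose ruler-synchronous FL (RSFL), an accelerated method that calibrates gradients on all dyadic time scales (Theorem 1). It attains the capacity on every trace up to polylogarithmic factors (Theorem 3). Hence the techniques above, even combined, gain only polylogarithmically in the worst-case exponent.
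- We exhibit a static network with $N$ clients on which predetermined synchronous patterns with uniform invitations lose a factor $N^{1/4}$ if they are monotone, and $N^{1/(4q+4)}$ if they take $q$ values, up to logarithms (Theorem 4).

Several ingredients are inherited. The gradient estimator is a nested form of variance reduction [13], as in [14] and the binary-tree estimator of [15]. The extrapolation follows [16], and the pull towards earlier iterates extends the negative momentum of [8] to many scales. Serving the best channel first is classical [17]. The hard instance is Nesterov's chain [18], with links split among machines as in [19] and hidden in random components in the spirit of [7], [10].

Section II presents RSFL and the system model. Section III analyzes convergence in rounds. Section IV establishes the capacity, Section V treats static networks and degree patterns, and Section VI concludes.

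## II. System Model and Learning Mechanism

A server coordinates $N\ge2$ clients. Client $n$ holds a set $\mathcal B_n$ of $b\ge1$ samples. The disjoint union $\mathcal B$ of these sets has $B=Nb$ samples. The global loss is

$$\mathcal L(\mathbf x)=\frac1B\sum_{\xi\in\mathcal B}\ell(\xi;\mathbf x),\qquad \mathbf x\in\mathbb R^d, \tag{1}$$

with minimizer $\mathbf x^*\ne\mathbf 0$ and minimum $\mathcal L^*$. Training starts from $\mathbf 0$, and we measure the relative error

$$\Delta(\mathbf x)=\frac{\mathcal L(\mathbf x)-\mathcal L^*}{\mathcal L(\mathbf 0)-\mathcal L^*}.$$

The smoothness $\beta$, strong convexity $\mu$ and condition number $\kappa=\beta/\mu$ are specified in Section III. The case $b=1$ models clients that compute exact local gradients.

### A. Ruler-Synchronous Federated Learning

Set

$$m=\lceil\log_4\min\{B,\kappa\}\rceil,\qquad \alpha=4\sqrt\kappa,\qquad \eta=\frac1{4\sqrt{\beta\mu}}.$$

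Let $M$ be the least multiple of $2^m$ that is at least $32m\sqrt\kappa$. Since $2^m<2\sqrt\kappa$, we have $M\le34m\sqrt\kappa$. For $t\ge1$, let $2^{\nu(t)}$ be the largest power of two dividing $t$. The sequence $\nu(t)$ is known as the ruler sequence. Define

$$t'=t-2^{\nu(t)},\qquad \mathcal P_t=\{t-2^j:\ 0\le j\le\min\{\nu(t),m-1\}\}.$$

RSFL runs in stages, each with rounds $t=0,\dots,M$. Round $t$ is *full* if $2^m$ divides $t$, and *sampled* otherwise. In a sampled round, the server draws $K_t=4^{\nu(t)}$ indices $\xi_1,\dots,\xi_{K_t}$ independently and uniformly from $\mathcal B$ and invites their owners. We call $K_t$ the degree of the round.

- **Client Side**: In a full round, every client uploads the sum of its sample gradients at $\mathbf x_t$. In a sampled round, each invited client uploads its share of the sum in (3).
- **Edge Server Side**: Before round $t\ge1$, the server forms

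$$\mathbf x_t=\frac{2\mathbf z_{t-1}-\mathbf z_{t-2}+\alpha\sum_{s\in\mathcal P_t}\mathbf x_s}{1+\alpha|\mathcal P_t|}. \tag{2}$$

It waits for all invited clients. It sets $\mathbf g_t=\nabla\mathcal L(\mathbf x_t)$ in a full round, and otherwise

$$\mathbf g_t=\mathbf g_{t'}+\frac1{K_t}\sum_{i=1}^{K_t}\big[\nabla\ell(\xi_i;\mathbf x_t)-\nabla\ell(\xi_i;\mathbf x_{t'})\big]. \tag{3}$$

It then computes

$$\mathbf z_t=\frac1{|\mathcal P_t|}\Big(\sum_{s\in\mathcal P_t}\mathbf z_s-\eta\mathbf g_t\Big). \tag{4}$$

**Algorithm 1** Ruler-Synchronous FL

1. Set $\hat{\mathbf x}=\mathbf 0$.
2. Set $\mathbf x_0=\mathbf z_0=\mathbf z_{-1}=\hat{\mathbf x}$, and obtain $\mathbf g_0$ from a full round.
3. For $t=1,\dots,M$, form $\mathbf x_t$, run round $t$, and compute $\mathbf g_t$ and $\mathbf z_t$.
4. Set $\hat{\mathbf x}=\frac1M\sum_{t=1}^M\mathbf x_t$ and return to Step 2. At the deadline, output the current $\hat{\mathbf x}$.

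*Bandwidth rule:* Among the invited clients that have finished computing but not uploading, the one with the highest current rate receives the whole band.

### B. Learning Latency Model

- *Computation Latency*: One sample gradient takes one unit of work. Client $n$ has a time-varying speed $v_n\ge0$, and can perform $\int_Iv_n$ units during an interval $I$.
- *Communication Latency*: One upload takes one unit of data. Client $n$ has a time-varying full-band rate $r_n\ge0$, for example its Shannon rate divided by the update size. Given bandwidth fractions $\vartheta_n\ge0$ with $\sum_n\vartheta_n\le1$ at all times, it can send $\int_I\vartheta_nr_n$ units during $I$.

The family $(v_n,r_n)_n$ is the *trace*. Its functions are finite and piecewise constant, with finitely many pieces on bounded intervals. They are otherwise arbitrary, so outages and correlations are allowed. The trace does not depend on the protocol's random draws. As in [1], broadcasting and server computation take no time.

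### C. Problem Formulation

We compare RSFL with all *zero-respecting* protocols [20], the class also used in [9], [10]. Each party holds a set of coordinates, initially empty, and may form any vector supported on that set. Coordinates spread in three ways:

1. The server's coordinates are immediately available to all clients.
2. A client may begin computing the gradient of one of its samples at a vector it can form. After one unit of work, it acquires the support of that gradient.
3. A client may begin an upload. After one unit of data, the server acquires all coordinates that the client held when the upload began.

Operations may overlap, pause or be abandoned. All decisions may be random, and may depend on the entire trace and on the losses. The server forms its output $\hat{\mathbf x}$ from uploads completed before the deadline $T_{\max}$. Below, "protocol" always means a member of this class.

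The class includes local steps, cached gradients, staleness thresholds, the method of [1] and RSFL. It excludes over-the-air aggregation, client-to-client links and shortened uploads. For each given trace, the problem is to minimize $\Delta(\hat{\mathbf x})$ in the worst case over the losses and the dimension $d$.

## III. Convergence Analysis

An *instance* is a family of losses satisfying the following assumptions. No similarity between clients is required.

**Assumption 1.** Every $\ell(\xi;\cdot)$ is convex and $\beta$-smooth.

**Assumption 2.** $\mathcal L$ is $\mu$-strongly convex, with $\mu>0$ and $\kappa\ge2$.

Fix a stage and condition on its starting point. The edge set $\mathcal E=\{(s,t):1\le t\le M,\ s\in\mathcal P_t\}$ is the edge-disjoint union of $m$ paths from $0$ to $M$. For $0\le j<m$, path $j$ visits the multiples of $2^j$. Define

$$D_{s,t}=\mathcal L(\mathbf x_s)-\mathcal L(\mathbf x_t)-\langle\nabla\mathcal L(\mathbf x_t),\mathbf x_s-\mathbf x_t\rangle,$$

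$$D=\sum_{(s,t)\in\mathcal E}D_{s,t},\qquad Z=\sum_{(s,t)\in\mathcal E}\|\mathbf z_t-\mathbf z_s\|^2.$$

**Lemma 1.** *Under Assumptions 1 and 2,*

$$\Big|\,\mathbb E\sum_{t=1}^M\langle\mathbf g_t-\nabla\mathcal L(\mathbf x_t),\mathbf z_t-\mathbf x^*\rangle\Big|\le3\sqrt{2\beta\,\mathbb E[D]\,\mathbb E[Z]}. \tag{5}$$

*Proof.* See Appendix A. □

**Theorem 1.** *Under Assumptions 1 and 2, the model after $k$ stages satisfies $\mathbb E[\Delta(\hat{\mathbf x})]\le4^{-k}$.*

*Proof.* See Appendix B. □

**Remark 1.** A stage has $\mathcal O(m\sqrt\kappa)$ rounds, within a factor $m$ of accelerated gradient descent with full participation. Nevertheless, half of the rounds involve one client, and only a fraction $\mathcal O(K^{-1/2})$ request $K$ or more samples.

## IV. Learning Capacity of a Wireless Trace

### A. Problem Analysis

We measure a time window by how much data can stay hidden from the server during it.

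A set $S\subseteq\mathcal B$ is *servable* in a window $I$ if one bandwidth allocation lets every client $n$ with $S\cap\mathcal B_n\ne\emptyset$ perform $|S\cap\mathcal B_n|$ units of work and then one upload, all inside $I$. Let $H(I)$ be the largest $u$ for which some random $u$-element set $U\subseteq\mathcal B$ satisfies

$$\Pr(U\cap S\ne\emptyset)\le\tfrac12\quad\text{for every }S\text{ servable in }I. \tag{6}$$

The ratio $B/H(I)$ acts as an effective synchronous degree of the window. Put

$$c(u)=\min\Big\{1,\sqrt{\frac{B}{\kappa u}}\Big\}\quad(u\ge1),\qquad c(0)=\infty.$$

**Definition 1.** The *learning capacity* of $[a,a')$ is

$$\mathcal C(a,a')=\min\sum_i c\big(H(I_i)\big), \tag{7}$$

where the minimum is over finite partitions of $[a,a')$ into windows $I_i=[a_{i-1},a_i)$. We write $\mathcal C=\mathcal C(0,T_{\max})$.

The minimum exists because sufficiently short windows have $H=B$, and $c$ takes finitely many positive values. Concatenating partitions shows that capacity is subadditive. Shortening a window cannot decrease $H$.

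In an execution of a protocol, a sample is *reported* in a window if a computation on it begins in the window and, after that computation ends, its owner begins an upload that ends in the window.

**Lemma 2.** *For $i=1,\dots,P$, let $\mathcal U_i$ be a distribution on the $u_i$-element subsets of $\mathcal B$, with $u_i\ge1$. There is a quadratic instance with the following property. Suppose an execution can be cut into $P$ consecutive half-open windows whose reported sets $S_i$ satisfy $\Pr_{U\sim\mathcal U_i}(U\cap S_i\ne\emptyset)\le\frac12$. Then*

$$\Delta(\hat{\mathbf x})\ge\frac1\kappa\exp\Big(-C_1\ln(B\kappa)\sum_{i=1}^Pc(u_i)\Big), \tag{8}$$

*where $C_1$ is an absolute constant.*

*Proof.* See Appendix C. □

**Theorem 2.** *For every trace, deadline and $\kappa\ge2$, there is a quadratic instance on which every execution of every zero-respecting protocol satisfies*

$$\Delta(\hat{\mathbf x})\ge\kappa^{-1}\exp\big(-C_1\ln(B\kappa)\,\mathcal C\big). \tag{9}$$

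*Proof.* Take an optimal partition in (7), with the distributions given by (6). The set reported in a window is servable: for each client, keep the last-begun upload among those lying inside the window. Lemma 2 therefore applies. □

### B. Bandwidth Allocation

A synchronous round can last arbitrarily long. The next lemma shows that it nevertheless consumes little capacity. Let

$$\chi=\lceil6+\log_2N\rceil,\qquad W=2\chi+2+\lceil\chi\log_2(N\chi)\rceil=\mathcal O(\ln^2N).$$

**Lemma 3.** *Let an RSFL round begin at a given time $a<T_{\max}$ and end at $a'\le\infty$. Put $X=\mathcal C(a,\min\{a',T_{\max}\})$. Then $X\le Wc(1)$. For a sampled round of degree $K$,*

$$\mathbb E[X]\le4W^{3/2}\sqrt{K/\kappa}. \tag{10}$$

*Proof.* See Appendix D. □

For intuition, suppose that stragglers hold a fraction $p\le1/K$ of the data. The round invites one of them with probability at most $Kp$. However long they stay silent, that period has capacity at most $1/\sqrt{\kappa p}$. The expected loss is thus at most $K\sqrt{p/\kappa}$, which sums geometrically over dyadic values of $p$.

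### C. Optimality and Implementation

Let $\Lambda=680m^2W^{3/2}=\mathcal O(m^2\ln^3N)$.

**Theorem 3.** *For every trace, deadline and instance, and every integer $1\le k\le\mathcal C/\Lambda$, the output of RSFL satisfies*

$$\Pr\big(\Delta(\hat{\mathbf x})\le2^{-k}\big)\ge1-2^{-k}. \tag{11}$$

*Proof.* See Appendix E. □

Combining Theorems 2 and 3 gives the main conclusion.

**Corollary 1.** *Fix a trace and a deadline. Suppose that some zero-respecting protocol attains $\Delta(\hat{\mathbf x})\le\varepsilon$ with positive probability on every instance. Then, with the same trace and deadline, RSFL satisfies (11) on every instance for all integers*

$$1\le k\le\frac{\ln(1/(\kappa\varepsilon))}{C_1\Lambda\ln(B\kappa)}. \tag{12}$$

**Remark 2.** The denominator in (12) is $\mathcal O(\ln^6(B\kappa))$, and we have not optimized it. It does not depend on the deadline, the accuracy, or the range and variability of the speeds and rates. The corollary compares worst-case error exponents at a common deadline. It does not exclude larger gains from asynchrony on particular datasets.

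RSFL requires $\beta$, $\mu$ and $B$, but no statistics of the network. Clients keep no state between rounds. The server stores $\mathcal O(m)$ vectors, since (2)–(4) use only $\mathbf z_{t-2}$ and the values at the latest multiple of each $2^j$.

## V. Static Networks and Degree Patterns

### A. Training Time in Closed Form

Suppose that client $n$ always needs time $\tau_n$ per sample gradient and time $T_n^{\rm comm}$ per full-band upload. Put $\tau_{\max}=\max_n\tau_n$, $\tau_{\rm rms}^2=\frac1N\sum_n\tau_n^2$ and $T^{\rm comm}=\sum_nT_n^{\rm comm}$. Define

$$\Gamma=\sqrt\kappa\,\tau_{\rm rms}+b\tau_{\max}\Big(1+\sqrt{\frac\kappa B}\Big)+T^{\rm comm}\Big(1+\sqrt{\frac\kappa N}\Big). \tag{13}$$

Throughout this section, $\varepsilon\le(B\kappa)^{-(4C_1+2)}$.

**Proposition 1.** *On a static network, RSFL reaches $\mathbb E[\Delta]\le\varepsilon$ in expected time $\mathcal O(m^2\Gamma\ln\frac1\varepsilon)$. Every protocol that attains $\Delta\le\varepsilon$ with positive probability on all instances needs*

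$$T_{\max}=\Omega\Big(\frac{\Gamma\ln(1/\varepsilon)}{\sqrt{\ln N}\,\ln(B\kappa)}\Big).$$

*Proof.* See Appendix F. □

### B. Impacts of the Synchronous Degree Pattern

Consider the network

$$b=1,\qquad\tau_n=\sqrt{N/n},\qquad T_n^{\rm comm}=1/N,\qquad\kappa\ge N. \tag{14}$$

A *patterned protocol* fixes degrees $K_1,\dots,K_R\in\{1,\dots,N\}$ in advance. In round $t$ it draws $K_t$ clients uniformly, with or without replacement. Each drawn client computes at least one gradient within the round, and only these clients upload. The server waits for all of them before it uses or shares any result. The update rule is arbitrary.

RSFL is patterned. By Proposition 1, its expected time on (14) is $\mathcal O(\sqrt\kappa\,\ln^{5/2}N\,\ln\frac1\varepsilon)$.

**Theorem 4.** *On the network (14), let a patterned protocol attain $\Delta\le\varepsilon$ with positive probability on every instance. Its expected training time is*

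$$\Omega\Big(N^{\psi}\,\frac{\sqrt\kappa\,\ln(1/\varepsilon)}{\ln\kappa}\Big), \tag{15}$$

*where $\psi=\frac14$ if $(K_t)$ is monotone, and $\psi=\frac1{4q+4}$ if $(K_t)$ takes at most $q$ values.*

*Proof.* See Appendix G. □

**Remark 3.** When $\kappa$ is polynomial in $N$, a patterned protocol therefore needs $\Omega(\ln N/\ln\ln N)$ distinct degrees to be optimal within polylogarithmic factors. Fixed, ascending and descending patterns all fail, as does any mixture of one batch size with full rounds. This does not contradict the benefit of ascending degrees reported in [1], which concerns one update rule with first-come aggregation.

## VI. Conclusion

For strongly convex FL with smooth convex sample losses and full-size uploads over an orthogonal uplink, we determined the best worst-case error exponent of zero-respecting protocols on every trace, up to polylogarithmic factors and terms. One synchronous protocol with uniform sampling and a predetermined ruler pattern attains it. Whether the logarithmic gap can be closed, and whether a similar statement holds with compressed uploads, are left open.

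## Appendix

Write $\mathbf G_t=\nabla\mathcal L(\mathbf x_t)$ and $\mathbf w_t=\mathbf z_t-\mathbf z_{t-1}$. We use the following inequality for a convex $\beta$-smooth function $f$ [18, Theorem 2.1.5]:

$$\|\nabla f(\mathbf x)-\nabla f(\mathbf y)\|^2\le2\beta\big[f(\mathbf y)-f(\mathbf x)-\langle\nabla f(\mathbf x),\mathbf y-\mathbf x\rangle\big]. \tag{16}$$

### A. Proof of Lemma 1

Sums over $s$ in this proof range over sampled rounds. Let $\boldsymbol\zeta_s=(\mathbf g_s-\mathbf g_{s'})-(\mathbf G_s-\mathbf G_{s'})$. The points $\mathbf x_s$, $\mathbf x_{s'}$ and $\mathbf z_{s-1}$ are determined before the draws of round $s$. Hence $\boldsymbol\zeta_s$ has conditional mean zero.

Averaging (16) over the samples gives $K_s\,\mathbb E\|\boldsymbol\zeta_s\|^2\le2\beta\,\mathbb E[D_{s',s}]$. Since $(s',s)\in\mathcal E$,

$$\sum_s4^{\nu(s)}\,\mathbb E\|\boldsymbol\zeta_s\|^2\le2\beta\,\mathbb E[D]. \tag{17}$$

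The map $t\mapsto t'$ deletes the lowest nonzero binary digit. Thus $s$ occurs in the sequence $t,t',t'',\dots$ exactly when $s\le t<s+2^{\nu(s)}$. By (3), $\mathbf g_t-\mathbf G_t$ is the sum of $\boldsymbol\zeta_s$ over these sampled rounds $s$.

Let $\bar{\mathbf z}_s$ be the mean of $\mathbf z_t$ over $s\le t<s+2^{\nu(s)}$. Exchanging the sums and using the conditional mean zero property gives

$$\mathbb E\sum_{t=1}^M\langle\mathbf g_t-\mathbf G_t,\mathbf z_t-\mathbf x^*\rangle=\mathbb E\sum_s2^{\nu(s)}\langle\boldsymbol\zeta_s,\bar{\mathbf z}_s-\mathbf z_{s-1}\rangle. \tag{18}$$

Telescoping each $\mathbf z_t-\mathbf z_s$ along $t,t',t'',\dots$ yields

$$\bar{\mathbf z}_s-\mathbf z_{s-1}=\mathbf w_s+\sum_{k=1}^{\nu(s)}2^{-k}\sum_{i\in\mathcal R_{s,k}}(\mathbf z_i-\mathbf z_{i'}),$$

where $\mathcal R_{s,k}=\{i:\ s<i<s+2^{\nu(s)},\ \nu(i)=\nu(s)-k\}$. This set has $2^{k-1}$ elements. For fixed $k$, the sets $\mathcal R_{s,k}$ are disjoint, because $i$ determines first $\nu(s)$ and then $s$. The triangle and Cauchy–Schwarz inequalities now give

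$$\Big(\sum_s\|\bar{\mathbf z}_s-\mathbf z_{s-1}\|^2\Big)^{1/2}\le\Big(1+\sum_{k\ge1}2^{-k}2^{(k-1)/2}\Big)\sqrt Z\le3\sqrt Z.$$

Applying Cauchy–Schwarz to (18), together with (17), proves (5).

### B. Proof of Theorem 1

Let $\delta_t=\mathcal L(\mathbf x_t)-\mathcal L^*$. By (4), $\eta\mathbf g_t=\sum_{s\in\mathcal P_t}(\mathbf z_s-\mathbf z_t)$. Moreover,

$$2\langle\mathbf z_s-\mathbf z_t,\mathbf z_t-\mathbf x^*\rangle=\|\mathbf z_s-\mathbf x^*\|^2-\|\mathbf z_t-\mathbf x^*\|^2-\|\mathbf z_s-\mathbf z_t\|^2.$$

Telescoping along the $m$ paths of $\mathcal E$, and using $\|\mathbf x_0-\mathbf x^*\|^2\le2\delta_0/\mu$, we obtain

$$\sum_{t=1}^M\langle\mathbf g_t,\mathbf z_t-\mathbf x^*\rangle\le\frac{m\delta_0}{\eta\mu}-\frac Z{2\eta}. \tag{19}$$

Let $\hat{\mathbf z}_t=2\mathbf z_{t-1}-\mathbf z_{t-2}$. By (2), $\hat{\mathbf z}_t=\mathbf x_t+\alpha\sum_{s\in\mathcal P_t}(\mathbf x_t-\mathbf x_s)$. Convexity gives $\langle\mathbf G_t,\mathbf x_t-\mathbf x^*\rangle\ge\delta_t$, and by definition $\langle\mathbf G_t,\mathbf x_t-\mathbf x_s\rangle=D_{s,t}+\delta_t-\delta_s$. Telescoping along the same paths gives

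$$\sum_{t=1}^M\langle\mathbf G_t,\hat{\mathbf z}_t-\mathbf x^*\rangle\ge\sum_{t=1}^M\delta_t+\alpha D+m\alpha(\delta_M-\delta_0). \tag{20}$$

Next, $\hat{\mathbf z}_t-\mathbf z_t=\mathbf w_{t-1}-\mathbf w_t$ and $\mathbf w_0=\mathbf 0$. Summation by parts, Cauchy–Schwarz and (16) give

$$\begin{aligned}\sum_{t=1}^M\langle\mathbf G_t,\hat{\mathbf z}_t-\mathbf z_t\rangle&=\sum_{t=1}^{M-1}\langle\mathbf G_{t+1}-\mathbf G_t,\mathbf w_t\rangle-\langle\mathbf G_M,\mathbf w_M\rangle\\&\le\sqrt{2\beta(D+\delta_M)Z}.\end{aligned} \tag{21}$$

Put $\bar D=\mathbb E[D+\delta_M]$ and $\bar Z=\mathbb E[Z]$. Combining (19)–(21) with Lemma 1,

$$\mathbb E\sum_{t=1}^M\delta_t+\alpha\bar D+\frac{\bar Z}{2\eta}\le m\Big(\alpha+\frac1{\eta\mu}\Big)\delta_0+4\sqrt{2\beta\bar D\bar Z}.$$

Since $\alpha/\eta=16\beta$, the last term is at most $\alpha\bar D+\bar Z/(2\eta)$. Hence $\mathbb E\sum_t\delta_t\le8m\sqrt\kappa\,\delta_0\le M\delta_0/4$. By convexity, each stage divides the expected error by at least four.

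### C. Proof of Lemma 2

*1) The chain.* Write $c_i=c(u_i)$. We build a chain of links $l=1,\dots,J$, arranged in $P$ segments. Each link has a set $U_l\subseteq\mathcal B$.

Segment $i$ begins with $k_i=\lceil\log_2(2/c_i)\rceil$ *hidden links*, whose sets are drawn from $\mathcal U_i$. All draws are independent. The segment ends with two *separators*, whose sets are $\bigcup_{n\le N/2}\mathcal B_n$ and its complement. Every link of segment $i$ has $|U_l|\ge u_i/3$. For such a link, put

$$\lambda_l=\sqrt{\frac{12B}{\kappa u_i}},\qquad\sigma_l=\min\{1,\lambda_l\},\qquad\rho_l=\frac{\lambda_l^2}{\sigma_l},$$

and put $\sigma_{J+1}=0$. Note that $\rho_l\ge\sigma_l\ge\kappa^{-1/2}$ for $l\le J$.

For each of the finitely many outcomes $\omega$ of the draws, introduce a separate block of coordinates $x_1,\dots,x_J$. In that block, let $y_l=x_l/\sqrt{\sigma_l+\sigma_{l+1}}$, fix the constant $y_0=\sqrt{\Pr(\omega)}$, and define

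$$\ell_\omega(\xi;\mathbf x)=\frac\mu2\sum_{l=1}^Jx_l^2+\frac\mu2\sum_{l:\,\xi\in U_l}\frac{B}{|U_l|\rho_l}(y_l-y_{l-1})^2. \tag{22}$$

The instance is the deterministic sum $\ell=\sum_\omega\ell_\omega$. We have $B/(|U_l|\rho_l)\le\kappa\sigma_l/4$ and $(y_l-y_{l-1})^2\le2y_l^2+2y_{l-1}^2$. Hence the Hessian of each loss lies between $\mu$ and $\mu(1+\kappa/2)\le\beta$, and Assumptions 1 and 2 hold.

*2) The minimizer.* In each block, the global loss is

$$\frac\mu2\sum_{l=1}^J\Big[(\sigma_l+\sigma_{l+1})y_l^2+\frac{(y_l-y_{l-1})^2}{\rho_l}\Big].$$

Minimizing successively over $y_J,y_{J-1},\dots$ gives $y_l^*=y_{l-1}^*/(1+\rho_lY_l)$, where $y_0^*=y_0$ and

$$Y_l=\sigma_l+\sigma_{l+1}+Q_{l+1},\qquad Q_l=\frac{Y_l}{1+\rho_lY_l},\qquad Q_{J+1}=0.$$

Backward induction shows that $\sigma_l+Q_l\le2$. Indeed, the hypothesis for $l+1$ gives $Y_l\le\sigma_l+2$. Since $\rho_l\ge\sigma_l$ and $\sigma_l\le1$,

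$$Q_l\le\frac{\sigma_l+2}{(1+\sigma_l)^2}\le2-\sigma_l.$$

Thus $Y_l\le3$, and $y_J^*\ge y_0\Pi$ with $\Pi=\prod_l(1+3\rho_l)^{-1}$.

If $c_i<1$, segment $i$ has at most $4+\frac12\log_2\kappa$ links, each with $\rho_l\le12c_i$. If $c_i=1$, it has three links, each with $\rho_l\le6B$. Consequently,

$$\ln(1/\Pi)=\mathcal O\Big(\ln(B\kappa)\sum_ic_i\Big). \tag{23}$$

*3) Blocked outcomes.* Fix an execution as in the lemma. Call $\omega$ *blocked* if every segment $i$ has a hidden link $l_i$ with $U_{l_i}\cap S_i=\emptyset$. The sets $S_i$ are now fixed, so the blocked outcomes have total probability at least

$$\prod_i(1-2^{-k_i})\ge\prod_i(1-c_i/2)\ge2^{-\sum_ic_i}. \tag{24}$$

Consider the block of a blocked outcome. The *front* of a party or a vector is the largest index it holds in this block, or zero if it holds none. By (22), a gradient at a point with front $p$ has front at most $p+1$. Equality requires that the sample belong to $U_{p+1}$.

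We claim that the server's front stays below $l_i$ throughout window $i$, and argue by induction on $i$.

First, any computation begun before window $i$ returns a front below $l_i$. For $i=1$ there is no such computation. For $i>1$, the server's front was below $l_{i-1}$ when the computation began. A result with front $p\ge l_{i-1}$ therefore requires its client to own a sample in each of $U_{l_{i-1}},\dots,U_p$. No client owns samples in both separators, so $p<l_i$.

Now suppose that an upload ending in window $i$ is the first to raise the server's front to $l_i$ or more. Before this upload began, its sender must have first reached $l_i$ through its own computation on a sample of $U_{l_i}$. By the previous paragraph, that computation began in window $i$. The sample thus belongs to $S_i$, a contradiction. This proves the claim.

*4) The error.* The output has $x_J=0$ in every blocked block. By strong convexity, such a block contributes an error of at least $\frac\mu2\sigma_J\Pi^2\Pr(\omega)$. Also, $\mathcal L(\mathbf 0)-\mathcal L^*\le\mathcal L(\mathbf 0)=\mu/(2\rho_1)$. By (24),

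$$\Delta(\hat{\mathbf x})\ge\rho_1\sigma_J\,\Pi^2\,2^{-\sum_ic_i}.$$

Since $\rho_1\sigma_J\ge1/\kappa$, (23) gives (8). The argument uses only the order of operations, not their durations.

### D. Proof of Lemma 3

*1) Windows at a given scale.* Fix $u\in\{1,\dots,B\}$. Put $a_0=a$ and

$$a_i=\sup\{e>a_{i-1}:H([a_{i-1},e))\ge u\},$$

with $a_i=\infty$ if $a_{i-1}=\infty$. Starting from $a_{i-1}$, each nonempty sample set that can ever be served has an earliest finishing time. This time exceeds $a_{i-1}$ and is attained, by compactness. There are finitely many sets, so whenever $a_i<\infty$,

$$H([a_{i-1},a_i))\ge u>H([a_{i-1},a_i]).$$

It follows that $X\le Wc(u)$ if $a_W=\infty$ or if the round ends by $a_W$. Assume from now on that $a_W<\infty$.

*2) Structure of one window.* Let $I=[a_{i-1},a_i]$ and $h=\lceil u/b\rceil$. Let $\mathcal A$ be the family of owner sets of the sample sets servable in $I$. Let $\mathcal N_0$ consist of the clients that belong to no member of $\mathcal A$.

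Suppose that weights $\theta_n\ge0$, $n\notin\mathcal N_0$, satisfy $\sum_{n\in A}\theta_n\le\frac12$ for all $A\in\mathcal A$. Extend them by $\theta_n=1$ on $\mathcal N_0$. We claim that their total is less than $h$.

Otherwise, scale them down to total $h$. A vector in $[0,1]^N$ with integer sum $h$ is the vector of inclusion probabilities of some random $h$-element set. The $hb\ge u$ samples of these random clients would satisfy (6), contradicting $H(I)<u$.

Hence $|\mathcal N_0|\le h-1$. By linear programming duality, there are also weights $\pi_A\ge0$ with

$$\sum_{A\in\mathcal A}\pi_A\le2h,\qquad\sum_{A\ni n}\pi_A\ge1\quad(n\notin\mathcal N_0).$$

For each $A\in\mathcal A$, choose a bandwidth allocation $\vartheta^A$ that sends exactly one unit for each $n\in A$ during $I$. Define

$$\bar\vartheta_n=\frac{\sum_{A\ni n}\pi_A\vartheta^A_n}{\sum_{A\ni n}\pi_A}\quad(n\notin\mathcal N_0),\qquad\bar\vartheta_n=0\quad(n\in\mathcal N_0).$$

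Then $\bar\vartheta_n\le1$, $\sum_n\bar\vartheta_n\le2h$, and $\int_Ir_n\bar\vartheta_n=1$ for $n\notin\mathcal N_0$. The overlaps $\gamma_{nn'}=\int_Ir_n\bar\vartheta_n\bar\vartheta_{n'}$ therefore satisfy

$$0\le\gamma_{nn'}\le1,\qquad\sum_{n'}\gamma_{nn'}\le2h. \tag{25}$$

Finally, each client $n\notin\mathcal N_0$ can perform at least $w=\max\{1,b/(2u)\}$ units of work in $I$. The bound $1$ is immediate. If $b/(2u)>1$ and the client could perform less than this, a uniform $u$-element subset of $\mathcal B_n$ would satisfy (6).

*3) A sufficient condition for finishing.* Let $\mathcal K$ be the set of invited clients. Call the invitation *good* if

- (i) $\mathcal K$ avoids $\mathcal N_0$ in each of the $W$ windows;
- (ii) no client is asked for more than $\chi w$ distinct samples;
- (iii) $\sum_{n'\in\mathcal K}\gamma_{nn'}\le\chi$ for every $n$ and each of the $W$ windows.

Each requested sample takes at most two units of work. By (i) and (ii), all computation ends by $a_{2\chi}$.

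Let $A_i$ be the set of invited clients that are unfinished at $a_i$, and let $V_i\le|A_i|$ be their total unsent data. Fix $2\chi<i\le W$ with $A_i\ne\emptyset$. In window $i$, put

$$r^*=\max_{n\in A_i}r_n,\qquad\phi=\sum_{n\in A_i}r_n\bar\vartheta_n,\qquad\Theta=\sum_{n\in A_i}\bar\vartheta_n.$$

Since $\phi\le r^*\Theta$, Cauchy–Schwarz and (iii) give

$$|A_i|^2=\Big(\int_I\phi\Big)^2\le\int_Ir^*\cdot\int_I\phi\,\Theta\le\chi|A_i|\int_Ir^*.$$

The clients in $A_i$ are ready to transmit throughout the window, so the bandwidth rule delivers data at rate at least $r^*$. Therefore

$$V_{i-1}-V_i\ge|A_i|/\chi\ge V_i/\chi,$$

which gives $V_i\le2^{-1/\chi}V_{i-1}$. If $A_W$ were nonempty, we would have

$$1/\chi\le V_{W-1}\le N\,2^{-(W-1-2\chi)/\chi}<1/\chi.$$

Thus a round with a good invitation ends by $a_W$.

*4) Probability of a good invitation.* For $u=1$, we have $h=1$, $\mathcal N_0=\emptyset$, $b\le\chi w$ and $2h\le\chi$. Every invitation, including a full one, is then good. This proves $X\le Wc(1)$.

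Now consider $K$ uniform draws and a general $u$. Let $p=4Ku/B$, and suppose first that $p\le1$. Condition (i) fails with probability at most $WK(h-1)/N\le WKu/B$.

By Chernoff's bound, a sum of independent $[0,1]$ variables with total mean at most $p$ exceeds $\chi$ with probability at most

$$(ep/\chi)^\chi\le p\,2^{-\chi}\le p/(64N).$$

For (ii), apply this to the number of draws in $\mathcal B_n$ divided by $w$, whose mean is $K/(Nw)\le p$. Condition (iii) holds surely if $h=1$. If $h\ge2$, then $h\le2u/b$. By (25), the sum of $\gamma_{nn'}$ over the owners $n'$ of the $K$ draws then has mean at most $2hK/N\le p$.

A union bound gives

$$\Pr\big(X>Wc(u)\big)\le\frac{WKu}B+\frac{(W+1)p}{64}\le\frac{2WKu}B. \tag{26}$$

If $p>1$, the final bound exceeds one and holds trivially. This also covers $u>B$.

Given $x>0$, take $u=\lceil BW^2/(\kappa x^2)\rceil$, so that $Wc(u)\le x$. If $u=1$, then $\Pr(X>x)=0$. Otherwise $u\le2BW^2/(\kappa x^2)$, and (26) gives

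$$\Pr(X>x)\le\min\Big\{1,\frac{4KW^3}{\kappa x^2}\Big\}.$$

Integrating over $x$ proves (10).

### E. Proof of Theorem 3

Assign to each round the quantity $X$ of Lemma 3, with $X=0$ if the round does not begin before $T_{\max}$. Lemma 3 applies conditionally on the earlier rounds.

A stage has $M/2^{j+1}$ sampled rounds of degree $4^j$ for each $0\le j<m$. It has at most $2M/2^m$ full rounds, and $c(1)\le2^m/\sqrt\kappa$. Over one stage, the bounds on the conditional means of $X$ therefore sum to at most

$$\frac M{\sqrt\kappa}\big(2mW^{3/2}+2W\big)\le136m^2W^{3/2}=\frac\Lambda5. \tag{27}$$

Let $\Sigma$ be the sum of $X$ over the first $k+1\le2k$ stages. We have $0\le X\le W$, and $e^y\le1+2y$ on $[0,1]$. Iterated conditioning thus gives $\mathbb E[e^{\Sigma/W}]\le e^{4k\Lambda/(5W)}$.

If these stages do not finish before $T_{\max}$, subadditivity gives $\Sigma\ge\mathcal C\ge k\Lambda$. By Markov's inequality, this has probability at most $e^{-k\Lambda/(5W)}\le2^{-k-1}$.

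The stage outputs depend only on the draws and the losses, so they are defined whether or not time permits their computation. By Theorem 1, the probability that some stage $j\ge k+1$ has relative error above $2^{-k}$ is at most $2^k\sum_{j>k}4^{-j}=2^{-k}/3$. Adding the two failure probabilities proves (11).

### F. Proof of Proposition 1

*Upper bound.* Consider a sampled round of degree $K\le B$, and let $k_n$ be the number of draws in $\mathcal B_n$. The round lasts at most $2\max_nk_n\tau_n+\sum_{n:k_n>0}T_n^{\rm comm}$. Each $k_n$ has mean $K/N$ and variance at most $K/N$. Bounding the largest deviation by the Euclidean norm of all deviations gives

$$\mathbb E\max_nk_n\tau_n\le\frac KN\tau_{\max}+\sqrt K\,\tau_{\rm rms}.$$

Also, $K/N\le b\sqrt{K/B}$ and $\Pr(k_n>0)\le\sqrt{K/N}$. The expected duration is hence at most $2\Gamma\sqrt{K/\kappa}$.

A full round lasts at most $b\tau_{\max}+T^{\rm comm}\le c(1)\Gamma$. Counting rounds as in (27), a stage has expected duration $\mathcal O(m^2\Gamma)$. Theorem 1 completes the upper bound.

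*Lower bound.* If all half-open windows of length $w$ have $H\ge u$, then $\mathcal C\le1+T_{\max}c(u)/w$. Order the clients so that $\tau_1\ge\dots\ge\tau_N$. Each of the following choices satisfies (6):

- $w=b\tau_1/2$ and $u=1$, with $U$ a uniform sample of $\mathcal B_1$;
- $w=T^{\rm comm}/2$ and $u=b$, with $U=\mathcal B_n$ chosen with probability $T_n^{\rm comm}/T^{\rm comm}$;
- $w=\tau_i$ and $u=ib$, with $U=\mathcal B_1\cup\dots\cup\mathcal B_i$, for any $i$.

Since $\max_ii\tau_i^2\ge N\tau_{\rm rms}^2/(1+\ln N)$, one of these choices has $w/c(u)=\Omega(\Gamma/\sqrt{\ln N})$. Theorem 2 now gives the bound, with the additive terms absorbed by the restriction on $\varepsilon$.

### G. Proof of Theorem 4

Let $\Sigma=\sum_t\sqrt{K_t}$. The $\lceil N/K\rceil$ slowest clients all have $\tau_n\ge\sqrt{K/2}$, and a round of degree $K$ draws one of them with probability at least $\frac12$. The expected training time is therefore at least $\Sigma/3$.

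Because the server uses nothing before a round ends, we may regard every upload as completing at the end of its round. Divide the rounds into consecutive groups, and use their half-open time spans as windows. Add one final window in which no operation begins.

Only clients drawn in the non-final rounds of a group can be reported in its window. Suppose these rounds have total degree at most $Q$, where $1\le2Q\le N$. A uniform set of $u=\lfloor N/(2Q)\rfloor$ samples then satisfies the hypothesis of Lemma 2, at cost $c(u)\le2\sqrt{Q/\kappa}$. A window with no reports allows $u=N$, at cost $\kappa^{-1/2}$.

*Monotone patterns.* Give each round with $K_t\ge\sqrt N$ its own group. Its cost is at most $\kappa^{-1/2}N^{-1/4}\sqrt{K_t}$. The remaining rounds are consecutive. Group them with $Q=N/2$, closing a group once its total degree exceeds $Q$. Each closed group has $u=1$, costs at most $\sqrt{N/\kappa}$, and satisfies $\sum\sqrt{K_t}\ge N^{3/4}/2$.

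*Patterns with at most $q$ values.* There are numbers $1\le K^-<K^+\le N$ with $K^+/K^-\ge N^{1/(q+1)}$ and no degree strictly between them. Put $Q=\frac12\sqrt{K^+K^-}$. Close a group after a round of degree at least $K^+$, or once its total degree exceeds $Q$. Each closed group satisfies

$$\sum\sqrt{K_t}\ge\min\{\sqrt{K^+},\,Q/\sqrt{K^-}\}=\tfrac12\sqrt{K^+}.$$

Its cost is thus at most $3\kappa^{-1/2}(K^-/K^+)^{1/4}$ times its own sum of $\sqrt{K_t}$.

In both cases, the possible leftover group and the final window cost at most one each. Hence

$$\sum_ic(u_i)\le2+3\kappa^{-1/2}N^{-\psi}\,\Sigma.$$

The grouping depends only on the pattern, so Lemma 2 supplies one instance that is hard for all executions. Attaining $\varepsilon\le(B\kappa)^{-(4C_1+2)}$ on it forces $\Sigma=\Omega\big(N^\psi\sqrt\kappa\,\ln(1/\varepsilon)/\ln(B\kappa)\big)$. Since $B=N\le\kappa$, this proves (15).
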